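# The Price of Reusing Data in Mixture-of-Experts Averaging of Conditional Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional generative models are often combined by a gate fitted on the data that trained them. Gong, He and Zhang (2026) prove that this is asymptotically optimal when the fitted generators lie within $a$ of a nonrandom limit and are uniformly $\beta$-stable, with both $a$ and $\beta$ small. We determine how far these conditions can be relaxed. For ReLU gates of width $W$ and depth $D$, reusing the data costs $\min\{a,\beta WD\}$ in excess risk, up to logarithmic factors. The lower bound needs only two generators and a scalar covariate. It holds for every procedure, including those that know the fitted generators exactly and see their leave-one-out predictions. It rests on a stable training rule whose output on pure noise is indistinguishable from pretrained generators with real local expertise. For Hölder gates the cost is only $\min\{a,\beta\}$. Consequently, the risk ratio of the neural gate can diverge on problems where a Hölder gate is asymptotically optimal.

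**Keywords:** conditional generative model, model averaging, mixture-of-experts, uniform stability, minimax lower bound

## 1 Introduction

Different conditional generators tend to be accurate on different inputs, so it is natural to mix them with input-dependent weights. Gong, He and Zhang (2026), henceforth GHZ, learn such weights by minimising a maximum mean discrepancy (MMD) over softmax neural networks. Their method, MoEMA, allows the generators and the gate to be fitted on the same $n$ observations.

Two conditions protect their out-of-sample theorem against this reuse. Let $\xi_n$ be the oracle risk, $a_n$ the distance from the fitted generators to a nonrandom limit, $\beta_n$ their uniform stability, and $V$ the complexity of the gate class. Assumptions 7 and 8 of GHZ require
$$a_n=o(\xi_n)\qquad\text{and}\qquad \beta_n\sqrt{nV}=o(\xi_n).$$
One might hope for much less. The risk is a squared distance, which suggests $a_n^2=o(\xi_n)$. A stable learner overfits by $O(\beta_n)$ on average, which suggests $\beta_n=o(\xi_n)$. Leave-one-out predictions might seem to remove the problem altogether.

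In this paper we show that all three hopes fail for neural gates. Up to logarithmic factors, the right condition is
$$\min\{a_n,\ \beta_n\sqrt V\}=o(\xi_n).\tag{1}$$
Either kind of assumption therefore suffices by itself, and the factor $\sqrt n$ can be removed (Theorem 2). Our main result is that no procedure can do substantially better (Theorem 3). We construct a stable training rule under which each observation reverses its own fitted value without influencing the fitted function at its own covariate. A deep gate can detect the resulting pattern, but no procedure can tell it from real signal.

The factor $\sqrt V$ depends on the form of the gate as well as its size. Over Hölder gates the sharp condition is $\min\{a_n,\beta_n\}=o(\xi_n)$ (Theorem 1). Replacing the Hölder class by an approximating network, with the architecture prescribed by GHZ, can thus destroy asymptotic optimality (Theorem 4).

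Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the construction, Section 5 states the results, and Section 6 lists what remains open. All proofs are in the Supplementary Material.

## 2 Related Work

### 2.1 Model Averaging and Mixtures of Generators

Asymptotic optimality is the standard guarantee for frequentist model averaging (Hansen, 2007; Hansen and Racine, 2012). Limits on aggregation in regression are given by Tsybakov (2003) and Peng (2025). Rezaei et al. (2025) optimise mixtures of pretrained generators, and the preprint arXiv:2612.17659 bounds from below the observations and generator calls needed to compare conditional generators. The obstruction studied here is different, since it disappears when the generators are pretrained.

### 2.2 Algorithmic Stability

For one $\beta$-stable learner with bounded loss, the generalisation gap is $O(\beta t+\sqrt{t/n})$ with probability $1-e^{-t}$. This is the outcome of work by Bousquet and Elisseeff (2002), Feldman and Vondrák (2018, 2019), Bousquet et al. (2020), and Nguyen-Cung and Nguyen (2026). It is sharp (Liu and Lu, 2020; Dewasurendra, 2026).

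A union bound over $e^V$ gates then gives a stability term $\beta V$, whereas the lower bounds give only $\beta$ at constant confidence. The closest framework is that of Foster et al. (2019) for stable data-dependent hypothesis sets. Their stability bounds contain either $\beta\sqrt n$ or a diameter-type quantity, which is of constant order here. We show that the answer for gated mixtures is $\beta\sqrt V$, and our lower bound concerns the excess risk of every procedure.

### 2.3 Sources of the Techniques

Our upper bounds adapt the covariance argument of Feldman and Vondrák (2018), the dyadic decomposition of Bousquet et al. (2020), and the offset symmetrisation of Liang et al. (2015). Leakage through leave-one-out statistics is known from target encoding (Prokhorenkova et al., 2018). Using nearly orthogonal vectors to fit many almost independent switches into a small state space is related to the overlapping qubits of Chao et al. (2017). Our network uses bit extraction (Bartlett et al., 2019).

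## 3 Problem Setting and the MMD Criterion

The data $\mathcal D_n$ consist of independent pairs $Z_i=(X_i,Y_i)$, with $X_i\sim P_X$ and $Y_i\sim P(\cdot\mid X_i)$. Let $k$ be a measurable kernel on the responses, with a separable reproducing kernel Hilbert space and $k(y,y)\le1$. Write $\varphi(y)=k(\cdot,y)$.

A *pool* $\mathcal Q$ consists of conditional distributions $Q^{(1)},\dots,Q^{(M)}$. Let $\mu(x)$ and $\mu_m(x)$ be the means of $\varphi$ under $P(\cdot\mid x)$ and $Q^{(m)}(\cdot\mid x)$. Pools are compared by their largest MMD,
$$\|\mathcal Q-\mathcal Q'\|=\max_m\sup_x\|\mu_m(x)-\mu'_m(x)\|.$$

A *training rule* $\mathcal A$ maps datasets to pools. The fitted pool is $\widehat{\mathcal Q}=\mathcal A(\mathcal D_n)$, with embeddings $\widehat\mu_m$. The pool is *pretrained* if $\mathcal A$ is constant. An *instance* is a data distribution together with a training rule. The out-of-sample risk of a gate $w:\mathcal X\to\Delta^{M-1}$ is
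$$R(w)=\int\Big\|\sum_m w_m(x)\widehat\mu_m(x)-\mu(x)\Big\|^2\,dP_X(x).$$

To fit the gate, GHZ draw $N_g\ge2$ responses from every fitted generator at every $X_i$. Let $\widehat B_{i,m}$ average $k(Y_i,\cdot)$ over the draws from generator $m$. Let $\widehat C_{i,m,m'}$ average $k$ over pairs of distinct draws, one from $m$ and one from $m'$. Their criterion is
$$L_n(w)=\frac1n\sum_{i=1}^n\sum_{m,m'}w_m(X_i)w_{m'}(X_i)\big(\widehat C_{i,m,m'}-\widehat B_{i,m}-\widehat B_{i,m'}\big).$$
MoEMA minimises $L_n$ over the class $\mathcal W_n$ of softmax gates whose scores are fully connected ReLU networks of width $W$ and depth $D$, with $S$ parameters. Throughout, a minimiser may miss the infimum by $1/n$.

For lower bounds, a *procedure* is any randomised map from $(\mathcal D_n,\widehat{\mathcal Q},P_X)$ to a measurable gate. It knows the fitted generators exactly at all covariates, but it is not told the training rule. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

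## 4 A Stable Training Rule That Imitates Expertise

### 4.1 Two Opposite Generators

Fix responses $y_{+1},y_{-1}$ with $\delta=\|\varphi(y_{+1})-\varphi(y_{-1})\|/2>0$. For $b\in[-1,1]$, let $\nu_b$ put mass $(1\pm b)/2$ on $y_{\pm1}$. Then $\mathrm{MMD}(\nu_b,\nu_{b'})=\delta|b-b'|$, and $\delta\le1$.

Let $N$ be the power of two in $[n^3,2n^3)$, and let $\mathcal G=\{j/N:0\le j<N\}$. The law $P_X$ spreads mass $1/2$ uniformly on $\mathcal G$ and puts mass $1/2$ at $x=1$.

Fix $\xi\in[0,\delta^2/2]$. For $f:\mathcal G\to[-1,1]$, the pool $\mathcal Q[f]$ has generators $\nu_{f(x)}$ and $\nu_{-f(x)}$ on $\mathcal G$. Off $\mathcal G$, both equal $\nu_{\sqrt{2\xi}/\delta}$. If the target is $\nu_{b(x)}$, with $b=0$ off $\mathcal G$, then
$$R(w)=\xi+\frac{\delta^2}{2N}\sum_{x\in\mathcal G}\big\{(2w_1(x)-1)f(x)-b(x)\big\}^2.\tag{2}$$

### 4.2 Phases That Can Be Switched One at a Time

Put $\Lambda=2\log(2N)$ and let $t>\Lambda$ be even. Let $\mathrm{bin}(x)$ be the vector of binary digits of $Nx$. Choose binary vectors $\omega_1,\dots,\omega_t$ such that the signs $u_l(x)=(-1)^{\omega_l\cdot\mathrm{bin}(x)}$ satisfy
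$$\langle u(x),u(x')\rangle^2\le t\Lambda\qquad\text{for all distinct }x,x'\in\mathcal G.\tag{3}$$
Such vectors exist. For uniformly random $\omega_l$, Hoeffding's inequality bounds the failure probability by $1/N$ for each of the $N-1$ nonzero values of $\mathrm{bin}(x)\oplus\mathrm{bin}(x')$.

For a $t\times t$ matrix $\theta$ over $\mathbb Z_{2t^2}$, define
$$J_\theta(x)=\big\lfloor u(x)^\top\theta\,u(x)/t\big\rfloor\bmod 2t,\qquad \psi_\theta(x)=\pi J_\theta(x)/t.$$
Adding $u(x)u(x)^\top$ to $\theta$ rotates the angle $\psi_\theta(x)$ by exactly $\pi$. By (3), it rotates every other angle by at most $\pi(\Lambda+1)/t$.

### 4.3 Two Priors on Instances

Fix an integer $K\ge1$ and $\lambda\in(0,1)$. Draw $\theta$ uniformly. Independently, draw uniform angles $U_1(x),\dots,U_K(x)$ for all $x\in\mathcal G$.

**Prior $\Pi_0$: real expertise.** The pool is the pretrained pool $\mathcal Q[f]$, where
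$$f(x)=\frac1K\sum_{j=1}^K\cos U_j(x),\qquad b(x)=\lambda f(x)\cos\psi_\theta(x).$$
The gate with $2w_1-1=\lambda\cos\psi_\theta$ attains the minimal risk $\xi$.

**Prior $\Pi_1$: imitation.** The target has $b\equiv0$, so the responses are pure noise. Given the angles, draw independent signs $\sigma(x)$ with means $\lambda\cos U_1(x)$. The values of $\theta,U,\sigma$ are built into the following deterministic training rule.

Call an observation $(x,y)$ *active* if $x\in\mathcal G$ and $y\ne y_{\sigma(x)}$. For a dataset $\mathcal D$, let $\alpha_{\mathcal D}(x)$ count the active observations at $x$, and put
$$\theta(\mathcal D)=\theta+\sum_{\text{active }(x,y)\in\mathcal D}u(x)u(x)^\top.$$
The rule returns $\mathcal Q[f_{\mathcal D}]$, where
$$f_{\mathcal D}(x)=\frac1K\Big\{(-1)^{\alpha_{\mathcal D}(x)}\cos\big(\psi_{\theta(\mathcal D)}(x)+U_1(x)\big)+\sum_{j=2}^K\cos U_j(x)\Big\}.\tag{4}$$
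Here equal weights attain the minimal risk $\xi$.

An active observation at $x$ changes the sign of the first term in (4) twice, once through $\alpha_{\mathcal D}$ and once through the phase. It therefore leaves $f_{\mathcal D}(x)$ unchanged, and it barely moves $f_{\mathcal D}$ elsewhere. Relative to the final phase $\psi_{\theta(\mathcal D)}$, however, that term has been reversed at every active observation. A gate that stores the $t^2$ entries of $\theta(\mathcal D)$ can fit this pattern.

## 5 Theoretical Results

**Assumption 1.** For every dataset $\mathcal D$ of size $n$ and every $i$, $\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D^{\setminus i})\|\le\beta$. There is a nonrandom pool $\mathcal Q_*$ with $\|\mathcal A(\mathcal D)-\mathcal Q_*\|\le a$ for all such $\mathcal D$.

These are finite-sample forms of the two conditions of GHZ, with stability measured in MMD. Either can be dropped by setting its parameter to $2$. A pretrained pool has $a=\beta=0$.

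**Assumption 2.** $M=2$, $\mathcal X=[0,1]$, $n\ge10$ and $a,\beta\in(0,1]$. There are responses $y_{\pm1}$ with $\delta>0$ as in Section 4.1, and $\xi\in[0,\delta^2/2]$.

Assumption 2 is the setting of the lower bounds. Suitable responses exist for every nonconstant kernel, and the interval may be regarded as a segment in $\mathbb R^q$.

### 5.1 The Price of Reuse for Static and Hölder Gates

Let $\mathcal W^\kappa$ consist of the softmax gates with $g_M=0$ whose scores lie in the Hölder ball of smoothness $\kappa$ and radius $c_0$ on $[0,1]^q$. GHZ use such a class for their oracle.

**Assumption 3.** For every integer $j\geq1$, the set $\mathcal X\subset[0,1]^q$ meets at most $c_1j^p$ cubes of the regular partition with side $1/j$.

This holds on a compact $p$-dimensional submanifold.

**Theorem 1.** *(a) Under Assumptions 1 and 3, a minimiser $\widetilde w$ of $L_n$ over $\mathcal W^\kappa$ satisfies*
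$$\mathbb E\Big[R(\widetilde w)-\inf_{\mathcal W^\kappa}R\Big]\le C\big\{n^{-\kappa/(2\kappa+p)}+\min(a,\beta)\big\},$$
*where $C$ depends only on $M,\kappa,p,q,c_0,c_1$. For the class of constant gates, the same bound holds with $n^{-1/2}$ as its first term.*

*(b) Under Assumption 2, every procedure $\widehat w$ has an instance satisfying Assumption 1 in which a constant gate in $\mathcal W^\kappa$ attains the minimal risk $\xi$, and*
$$\mathbb P\{R(\widehat w)\ge\xi+c\,\delta^2\min(a,\beta)\}\ge0.45.$$
*Here $c$ depends only on $c_0$.*

Although the Hölder class is infinite-dimensional, it pays no more for reuse than constant weights do. The proof is in Sections A.3 and B.3.

### 5.2 The Price of Reuse for Neural Gates

**Definition 1.** A gate class $\mathcal W$ has *complexity* $V\ge1$ if, for all $x_1,\dots,x_{2n}$, it contains a $1/n$-net of size at most $e^V$ for the distance $\max_i\|w(x_i)-w'(x_i)\|_1$.

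Lemma 3 shows that $\mathcal W_n$ has complexity $V=CMSD\log S\log(nM)$, which is the quantity appearing in GHZ. We assume that suprema over $\mathcal W$ are measurable, as they are for $\mathcal W_n$ and $\mathcal W^\kappa$.

**Theorem 2.** *Under Assumption 1, let $n\ge2$ and let $\widehat w$ minimise $L_n$ over a class $\mathcal W$ of complexity $V$. For every $\eta\in(0,1]$,*
$$\mathbb E\Big[R(\widehat w)-(1+\eta)\inf_{\mathcal W}R\Big]_+\le C\Big\{\frac V{\eta n}+\sqrt{\frac V{nN_g}}+\min\big(a,\ \beta\sqrt{V\log(2M)}\,\log n\big)\Big\}.$$

The first two terms remain when the pool is pretrained, and the third is the price of reuse. The proof, in Section A.2, uses $a$ only for the realised dataset. Hence the $O_p(a_n)$ condition of GHZ suffices for statements in probability. Our main result shows that the third term is unavoidable.

**Theorem 3.** *Under Assumption 2, let $W\ge10$, $D\ge C_0\log^2n$ and $WD\le n$, where $C_0$ is a large absolute constant. Put*
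$$\gamma=c\,\delta^2\min\Big\{a,\ \frac{\beta WD}{\log^2n}\Big\}.$$
*There are priors $\Pi_0,\Pi_1$ on instances satisfying Assumption 1 with the following properties.*

1. *In every instance, the minimal risk over all gates is $\xi$ and is attained in $\mathcal W_n$.*
2. *Under $\Pi_0$ the pool is pretrained. Under $\Pi_1$ equal weights are optimal.*
3. *Deleting $Z_i$ from the data leaves both fitted generators unchanged at $X_i$.*
4. *If $\mathbb P_j$ denotes probability with the instance drawn from $\Pi_j$, every procedure satisfies*
$$\mathbb P_0\{R(\widehat w)\ge\xi+\gamma\}+\mathbb P_1\{R(\widehat w)\ge\xi+\gamma\}\ge1-1/n.$$

By part 3, leave-one-out predictions carry no further information, so the bound covers jackknife model averaging. The choice $\xi=0$ shows that correct specification does not help. The proof is in Sections B.1–B.3.

Theorems 2 and 3 together make condition (1) precise. Call $\widehat w$ *asymptotically optimal* along a sequence of instances if $R(\widehat w)/\inf_{\mathcal W_n}R\to1$ in probability.

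**Corollary 1.** *Fix the kernel. Suppose the hypotheses of Theorem 3 hold with parameters $a_n,\beta_n,\xi_n>0$, and that*
$$V/n+\sqrt{V/(nN_g)}=o(\xi_n).\tag{5}$$
*Consider all sequences of instances that satisfy Assumption 1 and $\inf_{\mathcal W_n}R\ge\xi_n$.*

*(a) If $\min\{a_n,\beta_nWD\log^2n\}=o(\xi_n)$, MoEMA is asymptotically optimal along all of them.*

*(b) If $\min\{a_n,\beta_nWD/\log^2n\}\ne o(\xi_n)$, no procedure is asymptotically optimal along all of them.*

Condition (5) is already imposed in Assumption 7 of GHZ. For MoEMA we can also identify which of the two priors causes the failure.

**Theorem 4.** *Fix $W\ge10$, $\rho\in(0,1/2)$ and $0<\tau<\min\{\rho,\,1/2-\rho,\,\kappa/(2\kappa+1)\}$. Let $D\asymp n^\rho\log n$, and let $N_g\ge2$ be arbitrary. For every nonconstant kernel there are instances with $M=2$ and $\mathcal X=[0,1]$ that satisfy Assumption 1 with $a_n=n^{-\tau/2}$ and $\beta_n=n^{-\rho}$, and in which equal weights attain the minimal risk $\xi_n=n^{-\tau}$ for large $n$. Along them, MoEMA $\widehat w$ and the Hölder minimiser $\widetilde w$ satisfy*
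$$\frac{R(\widehat w)}{\xi_n}\xrightarrow{p}\infty,\qquad\frac{R(\widetilde w)}{\xi_n}\xrightarrow{p}1.$$

For $q\ge3$, the architecture prescribed by GHZ has this form, with $\rho=p\log q/(2p\log q+4\kappa)$. Their theorem is not contradicted, since $a_n\ne o(\xi_n)$ here. Theorem 4 shows that the failure in this regime comes from the network parameterisation, because the same criterion succeeds over the oracle's own class. Corollary 1 and Theorem 4 are proved in Section B.4.

## 6 Discussion

Fitting the gate on the generators' training data costs $\min\{a,\beta\}$ for Hölder gates. For deep gates it costs $\min\{a,\beta WD\}$, up to logarithmic factors. Leave-one-out predictions do not remove the latter cost, while fitting the gate on an independent sample does.

Three questions remain. The stability thresholds in Corollary 1 differ by a factor $\log^4n$. The rule (4) is adversarial and the networks have unrestricted weights, so we do not know whether gradient training shows the same amplification. Finally, the lower bound does not cover procedures that retrain the generators on datasets of their choice.

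# Supplementary Material

## A Proofs of the Upper Bounds

### A.1 Notation and Lemmas

Write $P_nf=n^{-1}\sum_if(Z_i)$, and write $Pf$ for the integral over a fresh observation with $f$ held fixed. For a pool $\mathcal Q$ and $z=(x,y)$, define
$$H_{mm'}(z;\mathcal Q)=\langle\mu_m(x)-\varphi(y),\mu_{m'}(x)-\varphi(y)\rangle-\|\mu(x)-\varphi(y)\|^2.$$
Each entry is bounded by $8$ and is $4$-Lipschitz in $\mathcal Q$. With $\mu_w=\sum_mw_m\mu_m$, we have $w^\top Hw=\|\mu_w-\varphi\|^2-\|\mu-\varphi\|^2$. Its absolute value is at most $4\|\mu_w-\mu\|$, and its mean is $P\|\mu_w-\mu\|^2$. Hence
$$|H|_\infty\le8,\qquad|w^\top Hw|\le4,\qquad P(w^\top Hw)^2\le16\,P(w^\top Hw),\tag{6}$$
where $|\cdot|_\infty$ is the largest absolute entry. When passing to a net, we use
$$|w^\top Gw-w'^\top Gw'|\le2|G|_\infty\|w-w'\|_1.$$

Put $\widehat H=H(\cdot;\widehat{\mathcal Q})$ and $\ell_w=w^\top\widehat Hw$, so that $P\ell_w=R(w)$. Let $\Upsilon_i$ be the matrix $(\widehat C_{i,m,m'}-\widehat B_{i,m}-\widehat B_{i,m'})$ minus its conditional mean given $\mathcal D_n$. Then
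$$L_n(w)=c_n+P_n\ell_w+\frac1n\sum_iw(X_i)^\top\Upsilon_iw(X_i),\tag{7}$$
where $c_n$ does not depend on $w$.

**Lemma 1.** *If a nonrandom $H$ satisfies (6), then for $\epsilon\in(0,1]$,*
$$\mathbb E\sup_{w\in\mathcal W}\big\{|(P_n-P)w^\top Hw|-\epsilon Pw^\top Hw\big\}_+\le CV/(\epsilon n).$$

*Proof.* Let $\mathcal F_j=\{(w^\top Hw)^j:w\in\mathcal W\}$ for $j=1,2$. For $h\in(0,1]$, set
$$\Omega_j(h)=\sup_{f\in\mathcal F_j}\{|(P_n-P)f|-h(P_n+P)f^2\}_+.$$
Introduce an independent sample $(Z_i')$ and random signs $\varepsilon_i$, and put $d_i=f(Z_i)-f(Z_i')$. Jensen's inequality and symmetry give
$$\mathbb E\Omega_j(h)\le\frac1n\mathbb E\sup_f\Big\{\Big|\sum_i\varepsilon_id_i\Big|-\frac h2\sum_id_i^2\Big\}_+.$$
For fixed $d$, $\mathbb E\exp(\pm h\sum\varepsilon_id_i-h^2\sum d_i^2/2)\le1$. Passing to the net costs $C/n$, and a union bound gives $\mathbb E\Omega_j(h)\le CV/(hn)$.

For $f\in\mathcal F_1$ we have $f^4\le16f^2$, so $P_nf^2\le3Pf^2+2\Omega_2(1/32)$. Therefore
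$$|(P_n-P)f|\le4hPf^2+\Omega_1(h)+2h\Omega_2(1/32).$$
Take $h=\epsilon/64$ and use (6). ∎

**Lemma 2.** *Let $\bar H(z)=\mathbb E\widehat H(z)$ for fixed $z$. Under Assumption 1,*
$$\mathbb E\sup_{w\in\mathcal W}\big|(P_n-P)w^\top(\widehat H-\bar H)w\big|\le C\beta\sqrt{V\log(2M)}\,\log n.$$

*Proof.* For $I\subset[n]$ and fixed $z$, let $H_I(z)$ be $\widehat H(z)$ with $(Z_i)_{i\in I}$ integrated out. Replacing one observation changes each entry of $H_I(z)$ by at most $8\beta$.

For $0\le j\le j_*=\lceil\log_2n\rceil$, partition $[n]$ into consecutive blocks of length $2^j$, the last possibly shorter. Let $I_j(i)$ be the block containing $i$. If $I^+$ is the block at the next level containing $I$, put $G_I=H_I-H_{I^+}$. For every $i$,
$$\widehat H-\bar H=(\widehat H-H_{\{i\}})+\sum_{j<j_*}G_{I_j(i)}.$$
Use this identity in the $i$th summand of $P_n-P$. The first term contributes at most $16\beta$.

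Fix a block $I$ at level $j$. Given the observations outside $I^+$, each entry of $G_I(z)$ is a centred function of at most $2^j$ independent variables. The bounded-differences inequality and a union bound over entries give
$$\mathbb E|G_I(z)|_\infty^2\le C2^j\beta^2\log(2M).$$

The function $G_I$ does not depend on $(Z_i)_{i\in I}$. We may therefore condition on it, symmetrise, and apply the sub-Gaussian maximal inequality on the net. This gives
$$\begin{aligned}\mathbb E\sup_w\Big|\sum_{i\in I}\big\{(w^\top G_Iw)(Z_i)-Pw^\top G_Iw\big\}\Big|&\le C\sqrt V\,\mathbb E\Big(\sum_{i\in I}|G_I(Z_i)|_\infty^2\Big)^{1/2}\\&\le C2^j\beta\sqrt{V\log(2M)}.\end{aligned}$$
There are at most $2n/2^j$ blocks at level $j$. Sum over blocks and levels, and divide by $n$. ∎

**Lemma 3.** *The class $\mathcal W_n$ has complexity $CMSD\log S\log(nM)$.*

*Proof.* Thresholded ReLU networks with $S$ parameters and $D$ layers have VC dimension $O(SD\log S)$ (Bartlett et al., 2019). Let $g$ be the score network and put $h_m=g_m-\max_lg_l$. Then $h_m(x)\ge v$ exactly when $\sum_l(g_l(x)-g_m(x)+v)_+\le0$. This is a test by a network in $(x,v)$ with $O(S)$ parameters and $O(D)$ layers.

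Let $v$ range over a grid of mesh at most $1/(8n)$ in $[-\log(8nM),0]$, including its endpoints. By Sauer's lemma, these tests have at most $\exp\{CMSD\log S\log(nM)\}$ joint outcomes over all $m$ and all $2n$ covariates.

Clipping the $h_m$ below at $-\log(8nM)$ moves the softmax by at most $1/(4n)$ in $\ell_1$. If two networks have equal outcomes, their clipped softmaxes are within $1/(4n)$. One representative of each outcome therefore gives the net. ∎

### A.2 Proof of Theorem 2

Put $\epsilon=\eta/3$ and $\Gamma=\sup_w\{|L_n(w)-c_n-R(w)|-\epsilon R(w)\}_+$. For every $w\in\mathcal W$,
$$(1-\epsilon)R(\widehat w)\le(1+\epsilon)R(w)+2\Gamma+1/n.$$
Since $(1+\epsilon)/(1-\epsilon)\le1+\eta$, it suffices to bound $\mathbb E\Gamma$ using (7).

*Monte Carlo error.* Given $\mathcal D_n$, the $\Upsilon_i$ are independent, centred and bounded. By bounded differences, their entries are sub-Gaussian with variance proxy $C/N_g$, and so is every convex combination of entries. The maximal inequality on the net bounds the expected absolute supremum of the last term of (7) by $C\sqrt{V/(nN_g)}+C/n$.

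It remains to bound $\sup_w\{|(P_n-P)\ell_w|-\epsilon R(w)\}_+$, which we do in two ways.

*Using $a$.* Let $\ell_w^*=w^\top H(\cdot;\mathcal Q_*)w$. Then $|\ell_w-\ell^*_w|\le4a$. Lemma 1 bounds the expectation by $12a+CV/(\epsilon n)$.

*Using $\beta$.* By Jensen's inequality, $\bar H$ satisfies (6). Let $\widehat\mu_m'$ be fitted on an independent dataset, and set
$$\chi=\mathbb E\Big[\int\max_m\|\widehat\mu_m-\widehat\mu_m'\|^2dP_X\ \Big|\ \mathcal D_n\Big].$$
Then $Pw^\top\bar Hw\le2R(w)+2\chi$ for every $w$.

The Efron–Stein inequality gives $\mathbb E\|\widehat\mu_m(x)-\widehat\mu'_m(x)\|^2\le4n\beta^2$. This norm has bounded differences $2\beta$ in $2n$ variables. Hence $\mathbb E\chi\le Cn\beta^2\log(2M)$.

Apply Lemma 2, and apply Lemma 1 to $\bar H$ with
$$\epsilon'=\min\big\{\epsilon/2,\ \sqrt{V/\log(2M)}\big/(n\beta)\big\}.$$
The expectation is at most
$$\frac{CV}{\epsilon'n}+2\epsilon'\,\mathbb E\chi+C\beta\sqrt{V\log(2M)}\log n\le\frac{CV}{\epsilon n}+C\beta\sqrt{V\log(2M)}\log n.$$
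Take the smaller of the two bounds. ∎

### A.3 Proof of Theorem 1(a)

By (7), $L_n(w)-c_n-R(w)=\sum_{m,m'}\Xi_{mm'}(w_mw_{m'})$, where
$$\Xi_{mm'}(v)=(P_n-P)(v\widehat H_{mm'})+\frac1n\sum_iv(X_i)\Upsilon_{i,mm'}.$$
This functional is linear in $v$ and bounded by $C\|v\|_\infty$.

The products $w_mw_{m'}$ lie in a fixed Hölder ball. On a cube of side $h$, each is within $Ch^\kappa$ of its Taylor polynomial, whose coefficients are bounded. Thus
$$\sup_w|L_n(w)-c_n-R(w)|\le Ch^\kappa+C\sum_{m,m'}\sum_v|\Xi_{mm'}(v)|.\tag{8}$$
Here $v$ ranges over a bounded number of monomials for each cube that meets $\mathcal X$. Each is restricted to its cube and satisfies $|v|\le1$.

Fix $m,m',v$, omit the matrix indices, and let $p_v$ be the probability of the cube. The Monte Carlo part of $\Xi(v)$ has second moment at most $Cp_v/n$. With $H_{\{i\}}$ as in Lemma 2, set
$$\zeta_i=(vH_{\{i\}})(Z_i)-P(vH_{\{i\}}).$$
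Replacing $(P_n-P)(v\widehat H)$ by $n^{-1}\sum_i\zeta_i$ costs at most $16\beta p_v$ in $L^1$.

Let $\mathbb E_j$ integrate out $Z_j$. Then $\mathbb E_i\zeta_i=0$ and $\mathbb E\zeta_i^2\le64p_v$. For $j\ne i$, we have $|\zeta_i-\mathbb E_j\zeta_i|\le8\beta(|v(X_i)|+p_v)$. Consequently,
$$|\mathbb E\zeta_i\zeta_j|=|\mathbb E(\zeta_i-\mathbb E_j\zeta_i)(\zeta_j-\mathbb E_i\zeta_j)|\le(16\beta p_v)^2.$$
It follows that $\mathbb E|\Xi(v)|\le C(\sqrt{p_v/n}+\beta p_v)$.

The cube probabilities sum to one. By Cauchy–Schwarz and Assumption 3, the expectation of (8) is at most $C(h^\kappa+\sqrt{h^{-p}/n}+\beta)$. Alternatively, first replace $\widehat H$ by $H(\cdot;\mathcal Q_*)$ at cost $8a$, and apply the same argument with $\beta=0$.

Take $h=1/\lceil n^{1/(2\kappa+p)}\rceil$. The excess risk is at most twice the left side of (8), plus $1/n$. For constant gates only $v\equiv1$ is needed, and there is no approximation error. ∎

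## B Proofs of the Lower Bounds

### B.1 The Two Priors Are Indistinguishable

**Lemma 4.** *For the priors of Section 4.3 and $n\ge10$, every procedure satisfies*
$$\sum_{j=0}^1\mathbb P_j\Big\{R(\widehat w)\ge\xi+\frac{\delta^2\lambda^2}{64K}\Big\}\ge1-\frac1n.$$
*The same holds if all phases $\psi_\theta$ are replaced by zero.*

*Proof. Step 1: equality of laws.* Write $(\vartheta,f)$ for $(\theta,f)$ under $\Pi_0$, and for $(\theta(\mathcal D_n),f_{\mathcal D_n})$ under $\Pi_1$. We claim that, given covariates with no repetition in $\mathcal G$, the tuple $(\vartheta,f,Y_1,\dots,Y_n)$ has the same law in both cases.

Under $\Pi_1$, $\theta$ is uniform on a finite group and independent of $(U,\sigma,\mathcal D_n)$. The same is therefore true of $\vartheta$. Condition on $\vartheta$ and the covariates. Under both priors, the variables attached to different grid points are then independent, and the responses at $x=1$ are independent fair coins.

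At an unobserved grid point, $f(x)$ has the law of $F=K^{-1}\sum_j\cos U_j$ in both cases, by rotation invariance.

Now let $x=X_i\in\mathcal G$. Write $Y_i=y_\varepsilon$ and $\psi=\psi_\vartheta(x)$. Under $\Pi_1$, the first term in braces in (4) equals
$$B=\varepsilon\,\sigma(x)\cos(\psi+U_1(x)),$$
where $\varepsilon$ is an independent fair sign. For bounded measurable $g$, $e=\pm1$ and a uniform angle $U$,
$$\begin{aligned}
2\,\mathbb E[g(B)\mathbf 1\{\varepsilon=e\}]
&=\sum_{\sigma=\pm1}\mathbb E\Big[\frac{1+\lambda\sigma\cos U}2\,g\big(e\sigma\cos(\psi+U)\big)\Big]\\
&=\mathbb E\big[(1+\lambda e\cos U)\,g(\cos(\psi+U))\big]\\
&=\mathbb E\big[(1+\lambda e\cos(U-\psi))\,g(\cos U)\big]\\
&=\mathbb E\big[(1+\lambda e\cos\psi\cos U)\,g(\cos U)\big].
\end{aligned}$$
The second line shifts $U$ by $\pi$ in the summand with $e\sigma=-1$. The last line uses $\mathbb E[g(\cos U)\sin U]=0$.

Add the other $K-1$ cosines. Exchangeability gives $\mathbb E[\cos U_1\mid F]=F$, so
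$$\mathbb E[g(f(x))\mathbf 1\{\varepsilon=e\}]=\mathbb E\Big[g(F)\,\frac{1+e\lambda F\cos\psi}2\Big].$$
This is exactly the law under $\Pi_0$, which proves the claim.

A repetition in $\mathcal G$ has probability at most $n^2/(8N)\le1/(8n)$. We can therefore couple the two experiments so that $(\vartheta,f,\mathcal D_n,\widehat w)$ agree outside an event of that probability.

*Step 2: separation.* Under $\Pi_0$, let
$$A=\frac1N\sum_{x\in\mathcal G}f(x)^2\cos^2\psi_\vartheta(x).$$
We first show that the variables $J_\vartheta(x)$ are uniform and pairwise independent.

For $x\ne x'$, the sign matrices $u(x)u(x)^\top$ and $u(x')u(x')^\top$ agree on the diagonal. They differ somewhere, by (3) and $t>\Lambda$. The two quadratic forms thus equal $T_1+T_2$ and $T_1-T_2$, with $T_1,T_2$ independent and uniform on $\mathbb Z_{2t^2}$. They are jointly uniform on the pairs of equal parity. Since $t$ is even, each block of $t$ consecutive residues contains equally many even and odd values. Uniformity and pairwise independence follow.

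Hence $\mathbb E\cos^2\psi_\vartheta(x)=1/2$, and the summands of $A$ are pairwise independent. Also $\mathbb EF^2=1/(2K)$ and $\mathbb EF^4\le3/(4K^2)$. Thus
$$\mathbb EA\ge\frac1{4K},\qquad\operatorname{Var}A\le\frac3{4K^2N}.$$
Both bounds also hold with zero phases. Chebyshev's inequality gives $A\ge1/(8K)$ with probability at least $1-48/N$.

*Step 3: conclusion.* The two exceptional events have total probability at most $1/n$. Outside them, let $R_0,R_1$ be the risks of the common output in the two experiments. By (2) and the triangle inequality,
$$\sqrt{R_0-\xi}+\sqrt{R_1-\xi}\ge\delta\lambda\sqrt{A/2}\ge\frac{\delta\lambda}{4\sqrt K}.$$
At least one of the two excess risks is therefore at least $\delta^2\lambda^2/(64K)$. ∎

### B.2 A Network That Computes the Phase

The network must store $t^2$ entries with a product of width and depth close to $t$. We achieve this by packing several columns of $\theta$ into each weight.

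**Lemma 5.** *Let $t=rs\le n$ for positive integers $r,s$. For every $\theta$ and every $G:\{0,\dots,2t-1\}\to\mathbb R$, some ReLU network of width $10r$ and depth at most $C_1s\log n$ equals $G(J_\theta(x))$ on $\mathcal G$. Here $C_1\ge1$ is absolute.*

*Proof.* For integers $A,B$ and bits $e,e'$,
$$\mathbf 1\{A\ge B\}=(A-B+1)_+-(A-B)_+,\qquad e\oplus e'=(e-e')_++(e'-e)_+.$$
Also $eA=(A-B(1-e))_+$ if $0\le A\le B$ and $B$ is constant. Each of these operations takes one layer and at most two units. A bounded quantity can be carried through a layer by one shifted unit, and affine operations are free.

Comparison and subtraction extract the binary digits of a bounded nonnegative integer, most significant first, in $O(1)$ layers per digit. In particular, any one sign $u_l(x)$ can be computed in $O(\log n)$ layers.

Split the network into $r$ lanes. Each carries seven quantities: $Nx$, a working copy of it, the last bit read, a parity, an accumulator, a digit and a running total. With two units for the current operation, ten units per lane suffice. Identify $[t]$ with $[r]\times[s]$.

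*Stage 1: packed multiplication.* Let $\theta^\pm_{l'l}\in\{0,\dots,2t^2-1\}$ represent $\pm\theta_{l'l}$, and put
$$d_l=\sum_{l'}\Big(\frac{1+u_{l'}}2\theta^+_{l'l}+\frac{1-u_{l'}}2\theta^-_{l'l}\Big).$$
This is an integer in $[0,2t^3)$, congruent to $(u^\top\theta)_l$ modulo $2t^2$. Let $B$ be the power of two in $[2t^3,4t^3)$. The integers
$$A_j=\sum_{i=1}^sd_{(j,i)}B^{s-i},\qquad j\in[r],$$
are affine functions of $u$. Initialise the accumulators at their constant terms. In round $i$, lane $j$ computes $u_{(j,i)}(x)$, and one affine map adds the contributions of these $r$ signs to all $r$ accumulators. After $s$ rounds, lane $j$ holds $A_j$.

*Stage 2: unpacking.* In round $i$, lane $j$ removes the next $\log_2B$ binary digits from its accumulator and so obtains $d_{(j,i)}$. It recomputes $u_{(j,i)}=1-2e$ and adds $d_{(j,i)}-2e\,d_{(j,i)}$ to its total. After $s$ rounds, the totals sum to an integer $T\equiv u^\top\theta u\pmod{2t^2}$ with $|T|<2t^4$.

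*Stage 3: output.* Take the remainder of $T+2t^4$ modulo $2t^2$, and then its integer quotient by $t$. Binary long division does this with $O(\log t)$ comparisons, and the result is $J=J_\theta(x)$. Finally,
$$G(J)=G(0)+\sum_{j=0}^{2t-2}g_j\,(J-j)_+$$
for suitable real coefficients $g_j$. Adding $r$ terms per layer takes $2s$ layers.

Each round of Stages 1 and 2 uses $O(\log n)$ layers, which gives the depth bound. ∎

### B.3 Proofs of Theorems 3 and 1(b)

*Proof of Theorem 3.* Take
$$r=\lfloor W/10\rfloor,\qquad s=2\Big\lfloor\frac D{2C_1\log n}\Big\rfloor,\qquad t=rs.$$
Then $t$ is even and $cWD/\log n\le t\le n$. Since $\Lambda\le8\log n$, we have $t>\Lambda$ when $C_0>16C_1$. Use the priors of Section 4.3 with $\lambda=1/2$ and
$$K=\Big\lceil\max\Big\{\frac1a,\ \frac{\pi(\Lambda+1)}{\beta t}\Big\}\Big\rceil.$$

Consider the rule (4) on an arbitrary dataset. Deleting an inactive observation changes nothing. Deleting an active observation at $x$ changes the parity of $\alpha_{\mathcal D}(x)$ and rotates the phase at $x$ by $\pi$. Hence $f_{\mathcal D}(x)$ is unchanged, which proves part 3.

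At every other covariate, the deletion changes $f_{\mathcal D}$ by at most $\pi(\Lambda+1)/(Kt)\le\beta$. Moreover, $f_{\mathcal D}$ is within $1/K\le a$ of the data-independent function $K^{-1}\sum_{j\ge2}\cos U_j$. Since $\delta\le1$, Assumption 1 holds.

Under $\Pi_1$, zero scores give equal weights, and (2) shows that they attain the minimal risk $\xi$. Under $\Pi_0$, Lemma 5 provides a network with
$$g_1=2\operatorname{artanh}(\lambda\cos\psi_\theta)\ \text{on }\mathcal G,\qquad g_2=0.$$
It can be padded to width $W$ and depth $D$. Its gate has $2w_1-1=\tanh(g_1/2)=\lambda\cos\psi_\theta$, and so has risk $\xi$. This proves parts 1 and 2.

Finally, $a\le1$ gives $1/K\ge c\min\{a,\beta WD/\log^2n\}$. Part 4 follows from Lemma 4. ∎

*Proof of Theorem 1(b).* Use zero phases, $\lambda=\tanh(c_0/2)$ and $K=\lceil\max(1/a,2/\beta)\rceil$. A deletion changes (4) by at most $2/K$, so Assumption 1 holds as before. The optimal scores are the constants $g_1=c_0$ under $\Pi_0$ and $g_1=0$ under $\Pi_1$. By Lemma 4, one prior has failure probability at least $(1-1/n)/2\ge0.45$. Some instance drawn from it does too. ∎

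### B.4 Proofs of Corollary 1 and Theorem 4

*Proof of Corollary 1.* Here $S\le CW^2D$, so Lemma 3 gives $\sqrt V\le CWD\log n$. For each fixed $\eta$, the bound of Theorem 2 is then $o(\xi_n)$ under the hypothesis of (a). Markov's inequality proves (a).

Under the hypothesis of (b), $\gamma_n/\xi_n$ is bounded away from zero along a subsequence. For any procedure, Theorem 3 supplies instances on which the risk ratio is at least $1+\gamma_n/\xi_n$ with probability at least $0.45$. ∎

*Proof of Theorem 4.* Theorem 3 applies for large $n$. Since $\beta_nWD/\log^2n\asymp1/\log n$, it gives $\gamma_n\asymp n^{-\tau/2}$, and so $\gamma_n/\xi_n\to\infty$.

Under $\Pi_0$ the pool is pretrained. Lemma 3 and $\tau<1/2-\rho$ give $\sqrt{V/n}=o(\xi_n)$. Theorem 2 with $a=\beta=0$ and $\eta=1$ then yields $\mathbb ER(\widehat w)=O(\xi_n)$, uniformly over these instances. Hence $\mathbb P_0\{R(\widehat w)\ge\xi_n+\gamma_n\}\to0$.

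Part 4 of Theorem 3 now forces $\mathbb P_1\{R(\widehat w)\ge\xi_n+\gamma_n\}\to1$. For each $n$, choose an instance from $\Pi_1$ whose failure probability is at least this average. Along these instances, $R(\widehat w)/\xi_n\to\infty$ in probability.

Equal weights belong to $\mathcal W^\kappa$ and are optimal in these instances. Theorem 1(a) with $p=1$ gives
$$\mathbb E[R(\widetilde w)-\xi_n]\le C\big(n^{-\kappa/(2\kappa+1)}+n^{-\rho}\big)=o(\xi_n).$$
Markov's inequality completes the proof. ∎
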